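# One Event Is Enough: Short Proofs of Exponential-Tailed Stopping Time in Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed confidence best arm identification, the learner decides when to stop sampling, so the cost of an experiment is random. Balagopalan, Nguyen, Zhao and Jun (2025) showed that this cost can have an exponential tail at a near-optimal instance-dependent rate. Their main theorem concerns an algorithm called FC-DSH, and its proof rests on nine lemmas. We prove it in under a page, for the same algorithm, for every number of arms, and with a better constant in the exponent. The proof uses one concentration event and one application of the pigeonhole principle. We also give a short proof of their second result, that a meta algorithm can turn any high probability stopping guarantee into an exponential tail. For this we use a simpler meta algorithm, a variant of which has no logarithm of the time in its exponent.

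## 1 Introduction

In best arm identification, a learner samples from $K$ unknown reward distributions in order to find the one with the largest mean. In the fixed confidence setting, it may sample for as long as it likes but may err with probability at most $\delta$. Most analyses bound the expectation or a single quantile of the stopping time. Neither kind of bound excludes a heavy tail, and a quantile bound even allows the learner to run forever.

Balagopalan et al. (2025) proved that an exponential tail is compatible with near-optimal sample complexity. Their main result, Theorem 3.2 of their paper, establishes this for FC-DSH, which repeats Sequential Halving with doubling budgets until the confidence intervals separate. Their proof predicts an elimination stage for each arm. It then treats separately the best arm, the arms with no predicted stage, and the arms that leave early or late. Two of these cases require a union bound over subsets of arms. The same paper offers a second route through a meta algorithm, BrakeBooster, which needs a separately analyzed base algorithm and loses a factor $\log T$ in the exponent at time $T$. We know of no other proof.

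Our contributions are as follows.

- **A short proof of the main theorem.** We do not predict when any arm is eliminated. On a single concentration event, an arm's elimination already certifies that it is worse than the best arm, whatever the stage. The complete proof is in Appendix B and uses only the sub-Gaussian tail inequality.
- **A corrected explicit threshold.** The explicit version of the theorem in their appendix omits two terms from the time at which the tail bound starts. We include both and show that they are necessary.
- **A short proof that a meta algorithm exists.** We replace BrakeBooster's grid of restarts by a single sequence of runs that are paused and resumed. One binomial estimate then gives both correctness and the tail bound.

Table 1 compares the analyses.

**Table 1.** Bounds on $\mathbb P(\tau\ge T)$ for large $T$. Here $H_2$ is the instance complexity and $T^*$ is the sample complexity of the base algorithm.

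| Algorithm | Analysis | Auxiliary lemmas | Exponent |
|---|---|---|---|
| FC-DSH | Balagopalan et al. (2025), written for $K$ a power of 2 | 9 | $-T/(8192H_2\log_2K)$ |
| FC-DSH | This paper, all $K$ | 0 | $-T/(2048H_2\lceil\log_2K\rceil)$ |
| BrakeBooster | Balagopalan et al. (2025) | 4 | $-T/O(T^*\log T)$ |
| PrefixVote | This paper | 0 | $-T/O(T^*\log T)$ or $-T/O(T^*\log^2T^*)$ |

## 2 Problem Definition and Preliminaries

There are $K\ge2$ arms. Pulls of arm $i\in[K]:=\{1,\dots,K\}$ give independent rewards from a $1$-sub-Gaussian distribution with unknown mean $\mu_i$. The best arm is unique, and for the analysis we label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. Put
$$\Delta_i=\mu_1-\mu_i,\qquad H_2=\max_{2\le i\le K} i\Delta_i^{-2}.$$
An algorithm pulls arms adaptively, stops after $\tau\le\infty$ pulls, and returns an arm $J$ if it stops. We use the criteria of Balagopalan et al. (2025).

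**Definition 2.1 ($\delta$-correct).** For $\delta\in(0,1)$, an algorithm is $\delta$-correct if $\mathbb P(\tau<\infty,\ J\ne1)\le\delta$.

**Definition 2.2 (High probability sample complexity).** An algorithm run with failure rate $\delta$ has sample complexity $T^*$ if $\mathbb P(\tau\ge T^*)\le\delta$.

**Definition 2.3 (Exponential stopping tail).** An algorithm has a $(T_\delta,\kappa)$-exponential stopping tail if
$$\mathbb P(\tau\ge T)\le\exp\Big(-\frac{T}{\kappa\cdot\mathrm{polylog}(T)}\Big)\qquad\text{for all }T\ge T_\delta .$$

The only outside result we need is the sub-Gaussian tail inequality. If $\hat\mu$ is the average of $N$ independent $1$-sub-Gaussian variables with mean $\mu$, then
$$\mathbb P\Big(|\hat\mu-\mu|>\sqrt{2x/N}\Big)\le2e^{-x}\qquad\text{for all }x>0.\tag{1}$$

## 3 Fixed-Confidence Doubling Sequential Halving (FC-DSH)

We first recall the algorithm of Balagopalan et al. (2025), with its original parameters
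$$L=\lceil\log_2K\rceil,\qquad T_m=2^{m-1}\lceil K\log_2K\rceil,\qquad\beta_m=\ln\frac{6KLm^2}{\delta}.$$
Within phase $m$ we suppress the index $m$ and write
$$N_\ell=\Big\lfloor\frac{2^{\ell-1}T_m}{KL}\Big\rfloor,\qquad w_\ell(x)=\sqrt{2x/N_\ell}.$$

> **Algorithm 1: FC-DSH.** For each phase $m=1,2,\dots$:
>
> 1. Set $A_1=[K]$.
> 2. For each stage $\ell=1,\dots,L$, pull every $i\in A_\ell$ exactly $N_\ell$ times and let $\hat\mu_{i,\ell}$ be the average of these rewards. Let $A_{\ell+1}$ consist of the $\lceil|A_\ell|/2\rceil$ arms of $A_\ell$ with the largest averages, breaking ties arbitrarily.
> 3. Let $J$ be the only arm in $A_{L+1}$. For $i\ne J$, let $\ell_i$ be the stage that eliminated $i$. Stop and return $J$ if
> $$\hat\mu_{J,L}-w_L(\beta_m)\ \ge\ \hat\mu_{i,\ell_i}+w_{\ell_i}(\beta_m)\qquad\text{for all }i\ne J.\tag{2}$$

Since $T_2\ge KL$, rounding can give $N_\ell=0$ only when $m=\ell=1$. In that case the averages are read as $0$ and the width as $\infty$.

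**Theorem 3.1 (Correctness).** *FC-DSH is $\delta$-correct.*

**Theorem 3.2 (Exponential stopping tail).** *Let*
$$\kappa=2048LH_2,\qquad\lambda=\log_2(2+\kappa),\qquad T_\delta=\max\Big\{8T_1,\ 2\kappa\ln\frac{6KL\lambda^2}{\delta}\Big\}.$$
*Then FC-DSH satisfies $\mathbb P(\tau\ge T)\le e^{-T/\kappa}$ for all $T\ge T_\delta$.*

This is the $(\tilde\Theta(H_2\ln(1/\delta)),\tilde O(H_2))$-exponential stopping tail of Balagopalan et al. (2025). The start-up term $8T_1$ is inactive when $H_2\ge K/512$, and in particular when all gaps are at most $22$.

The proofs are in Appendix B. The idea is that an arm eliminated at stage $\ell$ has the lowest average in the set formed by itself and the survivors. This set has more than $K2^{-\ell}$ members, so one of them has gap greater than $\sqrt{K2^{-\ell}/H_2}$. In a sufficiently late phase, that gap is large compared with both the estimation errors and the confidence width of stage $\ell$. The eliminated arm's upper confidence bound is therefore well below $\mu_1$. Its own gap never enters the argument, so there are no cases to distinguish.

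The appendix of Balagopalan et al. (2025) states the bound in the first row of Table 1 for all $T\ge8192H_2\log_2(K)\ln(6K\log_2(K)/\delta)$. That threshold contains neither $T_1$ nor the iterated logarithm $\ln\lambda$. Both are needed, as we prove in Appendix A.

**Proposition 3.3 (Lower bounds).** *For every $\delta\in(0,1)$, FC-DSH satisfies the following.*

1. *On every instance, $\tau\ge T_1$.*
2. *For two unit-variance Gaussian arms with gap $0<\Delta\le1/2$, we have $\mathbb P(\tau>H_2\ln\ln H_2)\ge2/3$.*

For $K=2$, their explicit statement would give $\mathbb P(\tau\ge8192H_2\ln(12/\delta))\le\delta/12$. This contradicts part 1 as $\Delta\to\infty$ and part 2 as $\Delta\to0$. For bounded gaps, the $\tilde\Theta$ in their main-text theorem absorbs both corrections.

## 4 PrefixVote: A Meta Algorithm Without Restarts

Fix $\delta_0\le(2e)^{-2}$. Let $\mathcal A$ be an algorithm that, when run with failure rate $\delta_0$, is $\delta_0$-correct and has an unknown sample complexity $T^*$. These are the hypotheses of BrakeBooster, which restarts $\mathcal A$ over a two-dimensional grid of trial counts and budgets.

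We instead keep one infinite list of independent copies of $\mathcal A$, run later copies more slowly, and wait until some prefix of the list has a majority. The inputs include an integer base budget $B\ge1$ and a strictly increasing schedule $f:\mathbb N_+\to\mathbb N_+$. The simplest choice is $B=1$ and $f(t)=t$.

> **Algorithm 2: PrefixVote.** Let $n=\lceil6\ln(2/\delta)/\ln(1/\delta_0)\rceil$. Each group $r=1,2,\dots$ consists of $n$ independent copies of $\mathcal A$. For each round $s=1,2,\dots$:
>
> 1. For every pair $(r,t)$ with $rf(t)=s$, give group $r$ its $t$-th turn: run each of its unfinished copies for up to $B$ further pulls, using fresh samples.
> 2. If, for some $r\le s$, more than half of the $rn$ copies in groups $1,\dots,r$ have returned the same arm, stop and return that arm.

**Theorem 4.1 (Correctness).** *PrefixVote is $\delta$-correct for every $B$ and $f$.*

**Theorem 4.2 (Exponential stopping tail).** *Let $h=\lceil T^*/B\rceil$.*

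1. *If $f(t)=t$, then for all $T\ge2nBh\ln(eh)$,*
$$\mathbb P(\tau\ge T)\le\exp\Big(-\frac{T\ln(1/\delta_0)}{12Bh\ln(eT)}\Big).$$
2. *If $f(t)=t\lceil\log_2(t+1)\rceil^2$, then for all $T\ge2nBf(h)$,*
$$\mathbb P(\tau\ge T)\le\exp\Big(-\frac{T\ln(1/\delta_0)}{24Bf(h)}\Big).$$

The proofs are in Appendix C. A wrong answer and a late answer both require half of some prefix to misbehave, so one estimate controls both.

Part 1 recovers the full guarantee proved for BrakeBooster. To compare them, put $\bar T=\max\{T^*,B\}$ and $L_1=\lceil4\ln(1+2/\delta)/\ln(1/(4e\delta_0))\rceil$. The BrakeBooster proof gives the threshold $24L_1\bar T\log_2^2(16\bar T/B)$ and the denominator $768\bar T\log_2T$. Since $n\le2L_1$ and $Bh\le2\bar T$, ours are at most $8L_1\bar T\ln(2e\bar T/B)$ and $48\bar T\log_2T$. The cost of the simplification is that paused copies must be kept in memory.

Balagopalan et al. (2025) ask whether the $\mathrm{polylog}(T)$ factor in the exponent can be removed. Part 2 with $B=1$ replaces it by a factor $O(\log^2T^*)$ that does not depend on $T$.

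## 5 Related Work

Kalyanakrishnan et al. (2012) proved a polynomial tail bound for the stopping time of LUCB. The closest work to ours is Balagopalan et al. (2025), who introduced Definition 2.3, FC-DSH, and both of the results reproved here. FC-DSH builds on Sequential Halving (Karnin et al., 2013) and its doubling version (Zhao et al., 2023). Our proof of Theorem 3.1 is the same standard union bound as theirs.

The ingredients of our proof of Theorem 3.2 come from the fixed budget literature. Audibert et al. (2010) analyze Successive Rejects by noting that a large set of active arms must contain one with a large gap. Bubeck et al. (2013) work on a single event on which the averages of each stage are accurate to a quarter of the relevant gap. Jamieson and Talwalkar (2016) analyze halving deterministically from bounds on the estimation errors. These works show that the correct arm is selected. Our observation is that the same reasoning, applied to every eliminated arm, also verifies the stopping rule (2). The iterated logarithm in Proposition 3.3 is an instance of a phenomenon found by Farrell (1964).

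PrefixVote also combines known devices. Luby et al. (1993) and Alt et al. (1996) use restarts to control the running time of Las Vegas algorithms. Running copy $r$ at speed $1/r$ is the wide search of Ashur and Har-Peled (2025), and Scaman (2023) divides time among strategies using summable weights. In best arm identification, Chen and Li (2015) interleave copies at different speeds to bound the expected sample complexity. Majority voting over copies is used in BrakeBooster. It also appears in FCW2S (Balagopalan et al., 2026), which runs a fixed number of copies in round-robin order and bounds one quantile of $\tau$. Voting over all prefixes of an infinite list is what gives the whole tail here.

## 6 Conclusion

The exponential stopping tail of FC-DSH follows from one concentration event and the pigeonhole principle. The black-box conversion follows from one binomial estimate. Both guarantees still lose logarithmic factors, and we leave open whether an exponential tail at such a rate can be combined with exactly optimal asymptotic sample complexity.

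# Appendix

The three parts are independent of one another. Throughout, we draw all randomness in advance. Thus $\hat\mu_{i,\ell}$ is defined for every arm, stage and phase, and every copy of $\mathcal A$ has a complete run, whether or not the algorithm ever looks at them.

## A Lower Bounds

*Proof of Proposition 3.3.* For part 1, rule (2) can hold only in a phase with $N_1\ge1$. In such a phase $N_\ell\ge2^{\ell-1}$ and $|A_\ell|\ge K2^{1-\ell}$, so every stage makes at least $K$ pulls. Hence $\tau\ge KL\ge T_1$.

For part 2, we have $L=1$, $H_2=2/\Delta^2\ge8$ and $\beta_m=\ln(12m^2/\delta)$, and phase $m$ makes $2^m$ pulls. The variable $Z_m=2^{m/2-1}(\hat\mu_{1,1}-\hat\mu_{2,1})$ is Gaussian with variance $1$ and mean $\theta_m$, where $\theta_m^2=2^m/(2H_2)$. Rule (2) reads $|Z_m|\ge2\sqrt{\beta_m}$.

Consider a phase with $2^m\le H_2\ln\ln H_2$. If $2^m\le H_2$, then $\theta_m^2\le1/2\le\beta_m/4$. Otherwise $m>\ln H_2$, so $\beta_m\ge2\ln\ln H_2$ and again $\theta_m^2\le\beta_m/4$. Stopping in this phase therefore requires $|Z_m-\theta_m|\ge\frac32\sqrt{\beta_m}>\sqrt{2\beta_m}$. By (1),
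$$\mathbb P(\tau\le H_2\ln\ln H_2)\le\sum_{m\ge1}2e^{-\beta_m}=\sum_{m\ge1}\frac{\delta}{6m^2}<\frac13.\qquad\blacksquare$$

## B FC-DSH

For $x>0$, let $G_m(x)$ be the event that, in phase $m$,
$$|\hat\mu_{i,\ell}-\mu_i|\le w_\ell(x)\qquad\text{for all }i\in[K],\ \ell\in[L].$$
By (1) and a union bound,
$$\mathbb P\big(G_m(x)^c\big)\le2KLe^{-x}.\tag{3}$$

### B.1 Proof of FC-DSH's Correctness

On $G_m(\beta_m)$, rule (2) with $J\ne1$ and $i=1$ would give $\mu_J\ge\mu_1$, which is false. By (3), the probability of a wrong answer is therefore at most
$$\sum_{m\ge1}2KLe^{-\beta_m}=\sum_{m\ge1}\frac{\delta}{3m^2}<\delta.\qquad\blacksquare$$

### B.2 Proof of FC-DSH's Exponential Stopping Tail

Fix $T\ge T_\delta$ and put $u=T/\kappa$. Let $m$ be the phase with $T/8<T_m\le T/4$, and write $\varepsilon_\ell=w_\ell(2u)$ in this phase.

**Step 1: Parameters.** For $\ell\le L$ we have $|A_\ell|=\lceil K2^{1-\ell}\rceil\le K2^{2-\ell}$. Each phase $k$ thus makes at most $2T_k$ pulls, and the first $m$ phases make fewer than $4T_m\le T$.

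Since $T\ge8T_1$, we have $T_m\ge T_2\ge KL$. The floor in $N_\ell$ therefore loses at most a factor of $2$, so $N_\ell\ge2^\ell T/(32KL)$ and
$$(4\varepsilon_\ell)^2=\frac{64u}{N_\ell}\le\frac{2048KL}{2^\ell\kappa}=\frac{K2^{-\ell}}{H_2}.\tag{4}$$

Finally, $2^m\le T_m\le\kappa u/4$ gives $m\le\lambda+u/4\le\lambda e^{u/4}$. By the definition of $T_\delta$,
$$\beta_m\le\ln\frac{6KL\lambda^2}{\delta}+\frac u2\le u.\tag{5}$$
In particular, $w_\ell(\beta_m)\le\varepsilon_\ell$ for every $\ell$.

**Step 2: On $G_m(2u)$, phase $m$ satisfies the stopping rule.** Let $i$ be any arm eliminated at any stage $\ell$, and let $j$ be the largest index in $A_{\ell+1}\cup\{i\}$. This set has $\lceil K2^{-\ell}\rceil+1$ elements, so $j\ge2$ and $j>K2^{-\ell}$. By the definition of $H_2$ and (4),
$$\Delta_j\ge\sqrt{j/H_2}>4\varepsilon_\ell .$$
Arm $i$ has the lowest average in this set, so
$$\hat\mu_{i,\ell}\le\hat\mu_{j,\ell}\le\mu_j+\varepsilon_\ell<\mu_1-3\varepsilon_\ell.\tag{6}$$
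Since $\hat\mu_{1,\ell}\ge\mu_1-\varepsilon_\ell$, this forces $i\ne1$. Arm $1$ is thus never eliminated, and $J=1$. Moreover, (6) and $\varepsilon_L\le\varepsilon_\ell$ give
$$\hat\mu_{i,\ell}+w_\ell(\beta_m)<\mu_1-2\varepsilon_\ell\le\mu_1-2\varepsilon_L\le\hat\mu_{1,L}-w_L(\beta_m),$$
which is (2).

Consequently $\tau<T$ on $G_m(2u)$. By (3) and (5),
$$\mathbb P(\tau\ge T)\le2KLe^{-2u}\le e^{\beta_m-2u}\le e^{-T/\kappa}.\qquad\blacksquare$$

## C PrefixVote

Call a copy of $\mathcal A$ *good* if its complete run returns arm $1$ within $T^*$ pulls, and *bad* otherwise. Copies are bad independently, each with probability at most $2\delta_0$. Let $E_r$ be the event that at least half of the $rn$ copies in groups $1,\dots,r$ are bad. A union bound over the possible sets of bad copies gives
$$\mathbb P(E_r)\le2^{rn}(2\delta_0)^{rn/2}=(8\delta_0)^{rn/2}\le\delta_0^{rn/6},\tag{7}$$
where the last step uses $\delta_0\le(2e)^{-2}<8^{-3/2}$.

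### C.1 Proof of PrefixVote's Correctness

A majority for a wrong arm in groups $1,\dots,r$ implies $E_r$. By (7) and the choice of $n$, the probability of a wrong answer is at most $\sum_{r\ge1}(\delta/2)^r\le\delta$. $\blacksquare$

### C.2 Proof of PrefixVote's Exponential Stopping Tail

Fix $r\ge1$ and let $s=rf(h)$. By the end of round $s$, each of the groups $1,\dots,r$ has had at least $h$ turns, so all of their good copies have returned arm $1$. Outside $E_r$, the algorithm has therefore stopped by then. At most $s/f(t)$ groups have had a $t$-th turn, and none has if $t>s$. Hence, outside $E_r$,
$$\tau\le nBs\sum_{t=1}^{s}\frac1{f(t)}.\tag{8}$$
It remains to choose $r$ so that the right side is less than $T$. We use $\lfloor y\rfloor\ge y/2$ for $y\ge1$.

**Part 1.** Put $v=T/(nB)$ and $z=\ln(eh)$, so that $v\ge2hz\ge2$. The function $y/\ln(ey)$ is increasing for $y\ge1$. At $y=2hz$ it is at least $h$, because $\ln(2ehz)=z+\ln(2z)\le2z$. Thus
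$$r:=\Big\lfloor\frac{v}{h\ln(ev)}\Big\rfloor\ge1 .$$
Since $s=rh\le v/\ln(ev)<v$, the right side of (8) is at most $nBs\ln(es)<nBv=T$. Also $rn\ge T/(2Bh\ln(eT))$, so (7) gives the claim.

**Part 2.** The integers $2^{k-1}\le t<2^k$ contribute at most $k^{-2}$ to $\sum_t1/f(t)$, so this sum is less than $2$. Take
$$r:=\Big\lfloor\frac{T}{2nBf(h)}\Big\rfloor\ge1 .$$
The right side of (8) is then less than $T$. Also $rn\ge T/(4Bf(h))$, so (7) gives the claim. $\blacksquare$
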